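# Explicit Linear Rates and Smoothed Complexity for the Proximal Method of Multipliers under Gaussian Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar has shown that the inexact variable-metric proximal method of multipliers eventually converges linearly if the Lagrangian mapping is metrically subregular at the limit, and that this condition is generic in the canonical problem parameters. That theory bounds neither the modulus that sets the rate nor the wait before the rate takes effect. Both are bounded here, for every closed proper convex problem in $N$ primal and dual variables, when the parameters carry Gaussian noise of standard deviation $\sigma$.

Attention is restricted to instances where the starting point and some primal-dual solution have norm at most $R$. Relative errors and metric changes are summable, and the proximal parameters are at least $c$ and fall by at most a fixed factor per step. Outside an event of probability $\delta$, a linear estimate then holds from the first iteration, with modulus $O(R\sqrt N/(\sigma\delta))$. The expected number of iterations needed for a residual $\tau$ is
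$$O\Big(\Big(1+\frac{NR^2}{c^2\sigma^2}\Big)\log\Big(2+\frac R{c\tau}\Big)\Big).$$
The constants depend only on the allowance for errors and parameter changes. The order of the modulus and the factor $NR^2/(c\sigma)^2$ are sharp, the latter for worst-case starting points. The expectation bound cannot be obtained by averaging the known rate. It comes from a deterministic estimate involving two moduli instead of one.

**Keywords:** *convex optimization, proximal method of multipliers, proximal point algorithm, progressive decoupling, metric subregularity, linear convergence, smoothed analysis, Gaussian width.*

## 1 Introduction

The proximal method of multipliers (PMM) was introduced by Rockafellar in [15]. In [18] he extended it to general convex optimization, with variable metrics and inexact steps, and proved linear convergence under metric subregularity. He also showed that this hypothesis fails only for a negligible set of problem parameters.

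A property can hold almost everywhere and still hold only with enormous constants, in minute neighborhoods. The aim of this paper is to turn the linear convergence theorem of [18] into a quantitative statement about entire runs of the algorithm. No regularity is assumed. Instead, the parameters are given a Gaussian perturbation, which may be as small as one likes.

**Duality framework.** Let $\varphi$ be a closed proper convex function on $\mathbb R^n\times\mathbb R^m$, and let $N=n+m$. As in [18, Section 5], each $w=(\bar v,\bar u)\in\mathbb R^N$ determines a problem
$$\text{minimize }\ \varphi(x,u)-\bar v\cdot x\ \text{ subject to }\ u=\bar u, \tag{$P_w$}$$
whose dual is to maximize $\bar u\cdot y-\varphi^*(\bar v,y)$. Thus $\bar v$ tilts the objective and $\bar u$ shifts the constraints. The Lagrangian is $l(x,y)=\inf_u\{\varphi(x,u)-y\cdot u\}$. The Lagrangian mapping $T$, given by
$$(v,u)\in T(x,y)\iff (v,y)\in\partial\varphi(x,u), \tag{1.1}$$
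is maximal monotone [19, 12.27]. The closed convex set $Z(w)=T^{-1}(w)$, when nonempty, consists of the pairs $z=(x,y)$ of primal and dual solutions.

**Algorithm framework.** Given $c_k>0$ and symmetric positive-definite matrices $B_k,C_k$, an iteration from $z^k=(x^k,y^k)$ approximates the saddle point $p^k$ of
$$l(x,y)-\bar v\cdot x+\bar u\cdot y+\frac1{2c_k}(x-x^k)\cdot B_k(x-x^k)-\frac1{2c_k}(y-y^k)\cdot C_k^{-1}(y-y^k).$$
This can be done by minimizing a proximal augmented Lagrangian and updating the multiplier. In terms of $D_k=\operatorname{diag}(B_k,C_k^{-1})$, the iteration is
$$z^{k+1}\approx p^k=\big(I+c_kD_k^{-1}(T-w)\big)^{-1}(z^k). \tag{1.2}$$

**What subregularity provides.** Suppose $T$ is metrically subregular for $w$ at the limit of the iterates, with modulus $a_\infty$ in the limiting metric, and $c_k\to c_\infty$. Under the metric conditions and stopping criteria of [18], Theorem 2.3 there says that the distance to $Z(w)$ tends to zero Q-linearly at the asymptotic rate
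$$r=\frac1{\sqrt{1+(c_\infty/a_\infty)^2}}. \tag{1.3}$$
This builds on Luque [12] and Rockafellar [17]. Related rates under error bounds appear in Li, Sun and Toh [11] and in Yang, Zhu, Liang and Toh [24]. Li, Rockafellar and Sun [10] have recently extended (1.3) to semidefinite proximal terms. In these results the modulus is an input. Without regularity, the guarantees are sublinear; see Gu and Yang [9].

A simple example shows two limitations. Take $\varphi(x,u)=|x|^3/3+u^2/2$, with $D_k=I$ and $c_k=c$. At $w=0$, convergence from $x^0\ne0$ is sublinear, so some parameters must be excepted from any linear guarantee. For small $\bar v\neq0$, the modulus is $1/(2\sqrt{|\bar v|})$. The number of iterations per digit that (1.3) provides is then of order $1/(c^2|\bar v|)$, which has infinite expectation under Gaussian noise. We will show that the true expected cost per digit of residual is nonetheless bounded, uniformly in $\varphi$, as long as the starting point and a solution lie in a given ball.

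**Earlier work on typical problems.** The genericity theorem [18, Theorem 5.2] rests on [16]. It belongs with Mignot's theorem on almost-everywhere differentiability of monotone mappings [13] and the generic quadratic growth of Drusvyatskiy and Lewis [6]. These statements are qualitative.

Measuring performance after Gaussian perturbation of an arbitrary instance is the smoothed analysis of Spielman and Teng [20]. It has been carried out for condition numbers in linear programming [7] and, by Anagnostides and Sandholm [2], for linear convergence of gradient methods in matrix games. Xiong [23] treats a restarted primal-dual method on random linear programs. Those works concern polyhedral problems with random matrices. Here $\varphi$ is arbitrary and only $w$ is random.

On the analytic side, Alberti and Ambrosio [1] established integral bounds for derivatives and minors of monotone mappings. Passing from such bounds to pointwise Lipschitz estimates by maximal functions is a standard device. For gradients, related estimates come from touching paraboloids [5]. What is needed here is the sharp dependence on dimension for general monotone mappings, together with a second-moment estimate transverse to the worst direction. We know of no earlier result giving these.

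**Plan of the paper.** Section 2 states the convergence results, and Section 3 proves them. Section 4 applies them to progressive decoupling and games. Section 5 establishes sharpness.

## 2 Algorithmic setting and statement of the main results

In Sections 2 and 3, $T$ may be any maximal monotone mapping on $\mathbb R^N$, and the $D_k$ may be any symmetric positive-definite matrices. Let $|\cdot|$ be the Euclidean norm and $\mathbb B$ its closed unit ball. Put $\|z\|_k=(z\cdot D_kz)^{1/2}$ and $\|\cdot\|_{-1}=|\cdot|$.

Fix $c>0$, $R>0$ and $\Gamma\ge1$. A run of (1.2) is *admissible* if $|z^0|\le R$ and, for all $k\ge0$,
$$c\le c_k\le\Gamma c_{k+1},\qquad \alpha_k^{-1}\|\cdot\|_{k-1}\le\|\cdot\|_k\le\alpha_k\|\cdot\|_{k-1}, \tag{2.1}$$
$$\|z^{k+1}-p^k\|_k\le\varepsilon_k\|z^{k+1}-z^k\|_k, \tag{2.2}$$
where
$$\alpha_k\ge1,\qquad 0\le\varepsilon_k<1,\qquad \prod_{k=0}^\infty\frac{\alpha_k}{1-\varepsilon_k}\le\Gamma. \tag{2.3}$$
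Within these rules, the starting point, parameters, metrics and errors may all depend on $w$.

The existence of a finite bound in (2.3) is the assumption of [18] on metrics and errors. By [18, Theorem 3.2], the relative stopping criteria given there in the $D_k$-norm, for each format of the PMM, imply (2.2). We do not ask $c_k$ to converge, but we add the condition $c_k\le\Gamma c_{k+1}$. It holds for some $\Gamma$ when $c_k$ is bounded or nondecreasing, and it is not used in Theorem 2.1.

The parameters of interest are those in the closed set
$$\Omega=\{w\mid Z(w)\cap R\mathbb B\ne\emptyset\}.$$
If $Z(w_0)$ is nonempty and bounded, $\Omega$ is a neighborhood of $w_0$ for large enough $R$. If $\operatorname{dom}T\subset R\mathbb B$, it is all of $\mathbb R^N$.

Let $g$ denote a standard Gaussian vector. The random parameter $w$ has the law of $w_0+\sigma g$, where $w_0$ and $\sigma>0$ are arbitrary. Choose a nonempty compact convex set $Q$ containing $\operatorname{dom}T\cap3\Gamma^2R\,\mathbb B$, and define
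$$\omega=\mathbb E\max_{z\in Q}g\cdot z,\qquad \Lambda=\frac{\omega}{c\sigma}. \tag{2.4}$$
The number $\omega$ is the Gaussian width of $Q$. The ball itself is always a possible choice, and it gives
$$\omega\le3\Gamma^2R\sqrt N. \tag{2.5}$$
Throughout, $\kappa$ denotes a positive absolute constant and $\kappa_\Gamma$ a positive constant depending only on $\Gamma$. Their values may change from one occurrence to the next.

**Theorem 2.1** (linear convergence from the first iteration)**.** *There is an absolute constant $\kappa$ with the following property. For $\delta\in(0,1)$, let*
$$a=\frac{\kappa\,\Gamma^2\omega}{\sigma\delta}.$$
*For all $w\in\Omega$ outside a set of probability at most $\delta$, the set $Z(w)$ is a singleton $\{\bar z\}$, and every admissible run satisfies*
$$\|z^{k+1}-\bar z\|_k\le\Big(\frac a{\sqrt{a^2+c_k^2}}+\frac{\varepsilon_k}{1-\varepsilon_k}\Big)\|z^k-\bar z\|_k\quad\text{for all }k\ge0. \tag{2.6}$$
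*In particular, $|z^k-\bar z|\le\Gamma^2r^k|z^0-\bar z|$ for all $k$, with $r=\max\{1/2,\ a/\sqrt{a^2+c^2}\}$.*

This has the form of (1.3), but the modulus is known in advance and no initial segment of the run is excluded. Letting $\delta\to0$ and $R\to\infty$ recovers generic linear convergence.

For the next result, accuracy is measured by the computable residual
$$s_k=|z^{k+1}-z^k|/c_k .$$
It controls the violation of the optimality conditions: $\operatorname{dist}(w,T(p^k))\le2\Gamma^2s_k$. For $w\in\Omega$ and $\tau>0$, let $K_\tau(w)$ be the least $K$ such that every admissible run has $s_k\le\tau$ for all $k\ge K$. Set $K_\tau(w)=0$ for $w\notin\Omega$. All upper bounds on probabilities and expectations are proved for measurable majorants and may be read in that sense.

**Theorem 2.2** (expected number of iterations)**.** *For every $\tau>0$,*
$$\mathbb E\,K_\tau(w)\le\kappa_\Gamma\,(1+\Lambda^2)\,\log\Big(2+\frac R{c\tau}\Big). \tag{2.7}$$

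As the example in Section 1 shows, this requires a better description of progress than (1.3). Consider the sets of approximate solutions
$$Z_\eta(w)=Q\cap T^{-1}(w+\eta\mathbb B),\qquad\eta>0.$$
With $\Pi_e$ denoting the projection orthogonal to a unit vector $e$, define
$$a_1(w,\eta)=\frac1\eta\operatorname{diam}Z_\eta(w),\qquad a_2(w,\eta)=\frac1\eta\min_{|e|=1}\operatorname{diam}\Pi_eZ_\eta(w). \tag{2.8}$$
The empty set has diameter zero. The first modulus measures the length of $Z_\eta(w)$ and the second its thickness.

**Theorem 2.3** (deterministic estimate with two moduli)**.** *There is $L\ge1$, depending only on $\Gamma$, such that, with $\eta_j=2^{-j}L^2R/c$, every $w\in\Omega$ and $\tau>0$ satisfy*
$$K_\tau(w)\le\kappa_\Gamma\sum_{j\ge0:\ \eta_j>\tau}\Big[1+\frac{a_1(w,\eta_j)}c+\frac{a_2(w,\eta_j)^2}{c^2}\Big]. \tag{2.9}$$

For a large modulus, (1.3) charges its square for each halving of the error. In (2.9), only the smaller modulus $a_2\le a_1$ is squared.

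## 3 Derivation from the geometry of monotone mappings

The probabilistic content of these results lies in a theorem that does not involve the algorithm.

**Theorem 3.1** (quantitative generic subregularity)**.** *Let $T$ be monotone, let $Q$ be any nonempty compact convex set with Gaussian width $\omega$, and let $w$ have the law of $w_0+\sigma g$.*

(a) *For every $\lambda>0$,*
$$\mathbb P\Big\{\sup_{\eta>0}a_1(w,\eta)>\lambda\Big\}\le\frac{\kappa\omega}{\sigma\lambda}.$$

(b) *For every $\eta>0$,*
$$\mathbb E\,a_1(w,\eta)\le\frac{\kappa\omega}\sigma,\qquad \mathbb E\,a_2(w,\eta)^2\le\frac{\kappa\omega^2}{\sigma^2}.$$

We prepare with two lemmas about a Lipschitz monotone mapping $F:\mathbb R^N\to Q$. Its Jacobian exists almost everywhere and splits as $\nabla F=G+A$, where $G$ is symmetric positive-semidefinite and $A$ is skew. Matrix norms in the lemmas are Frobenius norms. Comparing $Q$ with a segment inside it gives
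$$\operatorname{diam}Q\le\sqrt{2\pi}\,\omega. \tag{3.1}$$

**Lemma 3.2** (Gaussian averages)**.** *With $G$ and $A$ evaluated at $g$,*
$$\mathbb E\operatorname{tr}G\le\omega,\qquad \mathbb E\big[(\operatorname{tr}G)^2-\|G\|^2\big]+\mathbb E\|A\|^2\le27\omega^2. \tag{3.2}$$
*Both terms on the left of the second inequality are nonnegative.*

**Proof.** Nonnegativity follows from $G\succeq0$. Translate $Q$ and $F$ so that $0\in Q$. Let $\rho=\operatorname{diam}Q$, and let $H$ be the support function of $Q$. Then $|F|\le\rho$, $|\nabla H|\le\rho$ and $F(g)\cdot g\le H(g)$. Gaussian integration by parts gives $\mathbb E\operatorname{div}F=\mathbb E[F\cdot g]\le\omega$.

Next we use the Gaussian divergence identity [14, Section 1.3],
$$\mathbb E(F\cdot g-\operatorname{div}F)^2=\mathbb E|F|^2+\mathbb E\operatorname{tr}\big[(\nabla F)^2\big].$$
It follows from two integrations by parts for smooth $F$, and by mollification for bounded Lipschitz $F$. Since $\operatorname{tr}[(\nabla F)^2]=\|G\|^2-\|A\|^2$, the sum to be estimated equals
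$$\mathbb E\big[|F|^2-(F\cdot g)^2+2(F\cdot g)\operatorname{div}F\big].$$
Because $\operatorname{div}F\ge0$,
$$\mathbb E[(F\cdot g)\operatorname{div}F]\le\mathbb E[H\operatorname{div}F]=\mathbb E[H\,F\cdot g-\nabla H\cdot F].$$
Also $2H\,F\cdot g-(F\cdot g)^2\le H^2$, so the sum is at most $3\rho^2+\mathbb EH^2$. The Gaussian Poincaré inequality $\operatorname{Var}H\le\mathbb E|\nabla H|^2$ gives $\mathbb EH^2\le\omega^2+\rho^2$. By (3.1), the total is at most $(1+8\pi)\omega^2\le27\omega^2$. □

For $x\in\mathbb R^N$ and $s>0$, introduce the local averages
$$\begin{gathered}\bar F=\mathbb EF(x+sg),\qquad \bar G=\mathbb EG(x+sg),\qquad \chi=\mathbb E\|A(x+sg)\|,\\ \mu=\operatorname{tr}\bar G,\qquad \Delta=\mu^2-\|\bar G\|^2 .\end{gathered} \tag{3.3}$$
Put $W(b)=\max\{(z-z')\cdot b\mid z,z'\in Q\}$.

**Lemma 3.3** (confinement near a segment)**.** *Let $e$ be a unit eigenvector for the largest eigenvalue of $\bar G$. For $|h|\le s$ and $b\in\mathbb R^N$,*
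$$|F(x+b+h)-\bar F|\le\kappa s(\mu+\chi)+W(b)/s, \tag{3.4}$$
$$|\Pi_e(F(x+h)-\bar F)|\le\kappa s\big(\sqrt\Delta+\chi\big). \tag{3.5}$$

**Proof.** Replacing $F$ by $F(x+s\,\cdot)$ reduces the claims to $x=0$ and $s=1$. Let $z=F(b+h)$. We estimate $(z-\bar F)\cdot d$ for a unit vector $d$. In proving (3.5), we take $b=0$ and $d\perp e$.

Choose an orthonormal basis containing $d$, and also $e$ in the case of (3.5). Arrange that these vectors and $h$ lie in the span of at most three basis vectors, whose indices form a set $J$. For (3.4), put $\ell=1$ and $\ell_i=1$ for all $i$. For (3.5), choose $\ell\in(0,1]$, put $\ell_i=\ell$ for the index of $e$, and put $\ell_i=1$ otherwise.

Let $X$ be a random vector with independent coordinates. For $i\in J$, the coordinate $X_i$ is uniform on the interval with center $(h+d)_i$ and half-length $\ell_i$. The others are standard normal. Then $\mathbb EX=h+d$. The intervals lie in $[-3,3]$, so the density of $X$ is at most $\kappa/\ell$ times that of $g$.

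For a nondecreasing Lipschitz function $\psi$ on $\mathbb R$, integration by parts yields
$$\mathbb E[(X_i-\mathbb EX_i)\psi(X_i)]\le\ell_i^2\,\mathbb E\psi'(X_i).$$
Indeed, this is an equality in the normal case. In the uniform case the left side is $\frac12\mathbb E[(\ell_i^2-(X_i-\mathbb EX_i)^2)\psi'(X_i)]$. The inequality applies to $F_i$ as a function of its $i$th argument. By monotonicity,
$$0\le\mathbb E[(F(X)-z)\cdot(X-h-b)]=\mathbb E[F(X)\cdot(X-\mathbb EX)]+(\mathbb EF(X)-z)\cdot(d-b).$$
Since $z$ and $\mathbb EF(X)$ belong to $Q$, it follows that
$$(z-\mathbb EF(X))\cdot d\le\sum_i\ell_i^2\,\mathbb EG_{ii}(X)+W(b)\le\frac\kappa\ell\sum_i\ell_i^2\bar G_{ii}+W(b). \tag{3.6}$$

It remains to compare $\mathbb EF(X)$ with $\bar F$. Let $\Phi$ be the standard normal distribution function. For any Lipschitz $\psi$,
$$\psi(\xi)-\mathbb E\psi(g_1)=\int_{-\infty}^\xi\psi'\,\Phi-\int_\xi^\infty\psi'\,(1-\Phi).$$
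We have $\Phi\le\kappa\Phi'$ on $(-\infty,3]$ and $1-\Phi\le\kappa\Phi'$ on $[-3,\infty)$. Hence
$$|\psi(\xi)-\mathbb E\psi(g_1)|\le\kappa\,\mathbb E|\psi'(g_1)|\quad\text{for }|\xi|\le3.$$

Use this to replace the coordinates $X_i$, $i\in J$, by normal ones, one at a time. In the case of (3.5), begin with the coordinate along $e$. At each replacement, the joint density of the *other* coordinates is then at most an absolute constant times the Gaussian density. Consequently
$$|(\mathbb EF(X)-\bar F)\cdot d|\le\kappa\sum_{i\in J}\mathbb E|\partial_i(F\cdot d)(g)|\le\kappa\Big(\sqrt{\mu\;d\cdot\bar Gd}+\chi\Big). \tag{3.7}$$
The last step uses $|\partial_i(F\cdot d)|\le\sqrt{G_{ii}\;d\cdot Gd}+\|A\|$ and the Cauchy–Schwarz inequality.

With $\ell=1$, adding (3.6) and (3.7) proves (3.4). For (3.5), let $\mu'=\mu-e\cdot\bar Ge$. Then $d\cdot\bar Gd\le\mu'\le\mu$, and we obtain
$$(z-\bar F)\cdot d\le\kappa\big(\ell\mu+\mu'/\ell+\sqrt{\mu\mu'}+\chi\big).$$
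The infimum over $\ell\in(0,1]$ is $\kappa(3\sqrt{\mu\mu'}+\chi)$. Finally, $\|\bar G\|^2\le\mu\,(e\cdot\bar Ge)$ by the choice of $e$, so $\mu\mu'\le\Delta$. □

**Proof of Theorem 3.1.** Replacing $T$ by $(T-w_0)/\sigma$, we may assume $w$ is standard Gaussian. We may also assume $Q$ meets $\operatorname{dom}T$.

A monotone mapping with nonempty graph has a maximal monotone extension whose domain lies in the closed convex hull of the original domain [4, Corollaire 2.1]. Let $\tilde T$ be such an extension of the restriction of $T$ to $Q$. By Minty's theorem, for $\nu>0$ the mapping $F_\nu=(\tilde T+\nu I)^{-1}$ is everywhere defined, Lipschitz and monotone, with values in $Q$. If $z\in Q$ and $w'\in T(z)$, then $z=F_\nu(w'+\nu z)$. Therefore
$$Z_\eta(w)\subset F_\nu(w+s\mathbb B)\quad\text{whenever}\quad s\ge\eta+\nu\max_{z\in Q}|z|. \tag{3.8}$$

For (b), take $s=2\eta$ and $F=F_\nu$, with $\nu$ small enough for (3.8). Lemma 3.3 at $x=w$ gives
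$$a_1(w,\eta)\le\kappa(\mu+\chi),\qquad a_2(w,\eta)^2\le\kappa(\Delta+\chi^2).$$
As a function of $w$, the average $\bar F$ is Lipschitz and monotone with values in $Q$, and the symmetric part of its Jacobian is $\bar G$. Lemma 3.2 thus gives $\mathbb E\mu\le\omega$ and $\mathbb E\Delta\le27\omega^2$. Applying that lemma also to each translate $F(\cdot+sg)$, with $g$ independent of $w$, gives
$$\mathbb E\chi^2\le\mathbb E\|A(w+sg)\|^2\le27\omega^2.$$
This proves (b).

For (a), take $F=F_\nu$ for any $\nu>0$, and let $f=\operatorname{tr}G+\|A\|$. By Lemma 3.2, $\mathbb Ef(w)\le7\omega$. Put $s(t)=\sqrt{1-\mathrm e^{-2t}}$ and
$$O_tf(w)=\mathbb E_g\,f(\mathrm e^{-t}w+s(t)g),\qquad f^*(w)=\sup_{t_0>0}\frac1{t_0}\int_0^{t_0}O_tf(w)\,dt.$$
The Ornstein–Uhlenbeck operators $O_t$ form a strongly continuous semigroup on Gaussian $L^1$ and contract both the $L^1$ and $L^\infty$ norms. For such semigroups, the Hopf–Dunford–Schwartz maximal inequality [8, Section VIII.7] states that
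$$\mathbb P\{f^*>\lambda\}\le2\,\mathbb E|f|/\lambda. \tag{3.9}$$
The use of this inequality to control dependence on dimension is an idea of Stein and Strömberg [22].

Apply (3.4) with $x=\mathrm e^{-t}w$, $s=s(t)$ and $b=(1-\mathrm e^{-t})w$. Since $1-\mathrm e^{-t}\le s(t)^2$,
$$\operatorname{diam}F(w+s(t)\mathbb B)\le\kappa s(t)\big(O_tf(w)+W(w)\big).$$
Given $s\in(0,1)$, choose $t_0$ with $s(t_0)=s$. On $[t_0,2t_0]$ we have $s\le s(t)\le\sqrt2\,s$. Averaging over that interval gives
$$\operatorname{diam}F(w+s\mathbb B)\le s\,\bar a_\nu(w),\qquad \bar a_\nu=\kappa(f^*+W)+\operatorname{diam}Q.$$
This holds trivially for $s\ge1$ as well. From (3.9), (3.1) and $\mathbb EW(w)=2\omega$, we get $\mathbb P\{\bar a_\nu>\lambda\}\le\kappa\omega/\lambda$, uniformly in $\nu$.

By (3.8), $\sup_\eta a_1(w,\eta)\le\liminf_{j\to\infty}\bar a_{1/j}(w)$. Fatou's lemma transfers the tail bound to this lower limit. □

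We now turn to the algorithm. Fix $w\in\Omega$, a point $\bar z\in Z(w)\cap R\mathbb B$, and an admissible run. Write
$$\theta_k=\frac{\varepsilon_k}{1-\varepsilon_k},\qquad h^k=\frac1{c_k}D_k(z^k-p^k)\in T(p^k)-w,\qquad \|h\|_{k*}=(h\cdot D_k^{-1}h)^{1/2}.$$
Condition (2.3) says $\prod\alpha_k(1+\theta_k)\le\Gamma$. Hence $\sum\theta_k$ and $\sum(\alpha_k-1)$ are at most $\Gamma$, and the norms $\|\cdot\|_k$ and $\|\cdot\|_{k*}$ are within a factor $\Gamma$ of $|\cdot|$. From (2.2),
$$\|z^{k+1}-p^k\|_k\le\theta_k\|z^k-p^k\|_k,\qquad \|z^k-p^k\|_k=c_k\|h^k\|_{k*}. \tag{3.10}$$
Monotonicity gives $h^k\cdot(p^k-\bar z)\ge0$, and therefore the classical inequality
$$\|p^k-\bar z\|_k^2+\|z^k-p^k\|_k^2\le\|z^k-\bar z\|_k^2. \tag{3.11}$$
Together these imply
$$\alpha_{k+1}^{-2}\|z^{k+1}-\bar z\|_{k+1}^2+\|z^k-p^k\|_k^2\le(1+\theta_k)^2\|z^k-\bar z\|_k^2.$$
Iterating, we obtain for every $i$
$$\|z^i-\bar z\|_i\le2\Gamma R,\qquad \sum_{k\ge i}\|z^k-p^k\|_k^2\le\Gamma^2\|z^i-\bar z\|_i^2. \tag{3.12}$$
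In particular $|p^k|\le3\Gamma^2R$. Thus all the points $p^k$, as well as $\bar z$, lie in $Q$.

**Proof of Theorem 2.1.** By Theorem 3.1(a), outside a set of probability at most $\delta$ we have $\operatorname{diam}Z_\eta(w)\le\Gamma^{-2}a\eta$ for every $\eta>0$. Then $Z(w)\cap Q=\{\bar z\}$. Since $Q$ contains all points of $\operatorname{dom}T$ near $\bar z$, the convex set $Z(w)$ is $\{\bar z\}$.

Both $p^k$ and $\bar z$ belong to $Z_\eta(w)$ when $\eta>|h^k|$. Hence $|p^k-\bar z|\le\Gamma^{-2}a|h^k|$, and so
$$\|p^k-\bar z\|_k\le\frac a{c_k}\|z^k-p^k\|_k .$$
As in [12] and [17], inserting this in (3.11) gives
$$\|p^k-\bar z\|_k\le\frac a{\sqrt{a^2+c_k^2}}\|z^k-\bar z\|_k.$$
Adding the error from (3.10), which is at most $\theta_k\|z^k-\bar z\|_k$, proves (2.6). The last assertion follows from (2.1), (2.3) and $r+\theta_k\le r(1+\theta_k)^2$. □

**Proof of Theorem 2.3.** The idea is that the iterates turn slowly while the residual stays at a given level. Inside a thin set they must then move mostly lengthwise, and monotonicity makes them move toward the solution.

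*Step 1: a nonincreasing measure of the residual.* We have $(h^{k+1}-h^k)\cdot(p^{k+1}-p^k)\ge0$, where
$$p^{k+1}-p^k=(z^{k+1}-p^k)-c_{k+1}D_{k+1}^{-1}h^{k+1}.$$
Expanding, and then using Young's inequality, (2.1) and (3.10), gives
$$\begin{aligned}\|h^{k+1}\|_{(k+1)*}^2+\tfrac12\|h^{k+1}-h^k\|_{(k+1)*}^2&\le\|h^k\|_{(k+1)*}^2+2c_{k+1}^{-2}\|z^{k+1}-p^k\|_{k+1}^2\\&\le\alpha_{k+1}^2(1+2\Gamma^2\theta_k^2)\|h^k\|_{k*}^2 .\end{aligned}$$
A fixed-metric inequality of this kind appears in the proof of [3, Lemma 2.1]. Define $q_k\ge0$ by
$$q_k^2=\|h^k\|_{k*}^2\prod_{i\ge k}\alpha_{i+1}^2(1+2\Gamma^2\theta_i^2).$$
The product lies between $1$ and $\kappa_\Gamma$, and
$$q_{k+1}^2+\frac1{2\Gamma^2}|h^{k+1}-h^k|^2\le q_k^2. \tag{3.13}$$
By (2.2), $\|z^{k+1}-z^k\|_k$ lies between $\frac12\|z^k-p^k\|_k$ and $\Gamma\|z^k-p^k\|_k$. We can therefore choose $L=L(\Gamma)$ so that any two of
$$q_k,\quad s_k,\quad |h^k|,\quad |D_k^{-1}h^k|$$
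are within a factor $L$, and also $q_0\le LR/c$.

Let $I_j=\{k\mid \eta_j/(2L)<q_k\le\eta_j/L\}$. These are successive intervals of integers, possibly empty. Those with $\eta_j>\tau$ together form an initial segment, outside which $s_k\le\tau$. It suffices to fix $j$, write $\eta=\eta_j$ and $a_i=a_i(w,\eta)$, and show that
$$\#I_j\le\kappa_\Gamma\big(1+a_1/c+a_2^2/c^2\big). \tag{3.14}$$

*Step 2: reduction to small errors.* Move the origin to $\bar z$. Let $e$ attain the minimum in (2.8), and put $\Pi=\Pi_e$ and $\xi_k=e\cdot p^k$. For $k\in I_j$,
$$|h^k|,\ |D_k^{-1}h^k|\in\Big[\frac\eta{2L^2},\,\eta\Big],\qquad |\xi_k|\le a_1\eta,\qquad |\Pi p^k|\le a_2\eta. \tag{3.15}$$
Let $\theta\in(0,1)$ be a number to be fixed in terms of $\Gamma$. Until it is fixed, the constants $\kappa_\Gamma$ do not depend on it.

At most $\Gamma/\theta$ indices have $\theta_k>\theta$. Removing them from $I_j$ leaves at most $1+\Gamma/\theta$ intervals, so it is enough to bound the length of one such interval $I$. When $k-1$ and $k$ belong to $I$, put $b^k=(p^{k-1}-p^k)/c_k$. By (3.10) and $c_{k-1}\le\Gamma c_k$,
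$$|b^k-D_k^{-1}h^k|=|z^k-p^{k-1}|/c_k\le\kappa_\Gamma\theta_{k-1}\eta. \tag{3.16}$$
Call $k\in I$ *near* if $\theta|\xi_k|\le a_2\eta$, and *far* otherwise.

*Step 3: consecutive far indices.* Suppose $i,\dots,i+\ell$ are all far, with $\ell\ge1$, and let $i<k\le i+\ell$. From
$$0\le h^k\cdot p^k\le\xi_k\,(e\cdot h^k)+a_2\eta^2$$
we get $(\operatorname{sgn}\xi_k)\,e\cdot h^k\ge-\theta\eta$. By (3.16), the number $e\cdot h^k$ differs from $(e\cdot D_ke)(e\cdot b^k)$ by at most $\kappa_\Gamma(|\Pi b^k|+\theta\eta)$. Since $e\cdot D_ke\ge\Gamma^{-2}$, the number $\nu_k=(\operatorname{sgn}\xi_k)\,e\cdot b^k$ satisfies
$$\nu_k\ge-\kappa_\Gamma(|\Pi b^k|+\theta\eta).$$
On the other hand, (3.15) and (3.16) give
$$|\nu_k|\ge|b^k|-|\Pi b^k|\ge\frac\eta{2L^2}-\kappa_\Gamma\theta\eta-|\Pi b^k|.$$
Combine these through $\nu_k=|\nu_k|-2\max\{-\nu_k,0\}$. For $\theta$ small enough, Young's inequality yields
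$$\nu_k\ge\frac\eta{4L^2}-\frac{\kappa_\Gamma}\eta|\Pi b^k|^2.$$
Because $|\xi_{k-1}|-|\xi_k|\ge c_k\nu_k$, summation gives
$$\frac{\ell c\eta}{4L^2}\le a_1\eta+\frac{\kappa_\Gamma}\eta\sum_{k=i+1}^{i+\ell}c_k|\Pi b^k|^2. \tag{3.17}$$

Now $c_k|\Pi b^k|^2=b^k\cdot\Pi(p^{k-1}-p^k)$. By summation by parts, the sum in (3.17) equals
$$b^{i+1}\cdot\Pi p^i-b^{i+\ell}\cdot\Pi p^{i+\ell}+\sum_{k=i+1}^{i+\ell-1}(b^{k+1}-b^k)\cdot\Pi p^k. \tag{3.18}$$
The operator norm of $D_{k+1}^{-1}-D_k^{-1}$ is at most $\Gamma^2(\alpha_{k+1}^2-1)$. Hence (3.16) gives $|b^k|\le\kappa_\Gamma\eta$ and
$$|b^{k+1}-b^k|\le\kappa_\Gamma\big(|h^{k+1}-h^k|+(\alpha_{k+1}-1+\theta_{k-1}+\theta_k)\eta\big).$$
By (3.13) and Cauchy–Schwarz, these differences sum to at most $\kappa_\Gamma\eta\sqrt\ell$. Thus (3.18) is at most $\kappa_\Gamma a_2\eta^2\sqrt\ell$. Inequality (3.17) becomes $\ell c\le\kappa_\Gamma(a_1+a_2\sqrt\ell)$, whence
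$$\ell\le\kappa_\Gamma\big(a_1/c+a_2^2/c^2\big).$$

*Step 4: indices after a near one.* Suppose $i-1$ is near and $i\in I$. By (3.16), (3.15) and (3.11),
$$\|z^i-p^{i-1}\|_i\le\kappa_\Gamma\theta c_i\eta\le\kappa_\Gamma\theta\|z^i-p^i\|_i\le\kappa_\Gamma\theta\|z^i\|_i.$$
Fix $\theta$ small enough for Step 3 and for the last coefficient to be at most $1/2$. Then
$$\|z^i\|_i\le2\|p^{i-1}\|_i\le2\Gamma(1+1/\theta)a_2\eta.$$
Each $k\in I$ with $k\ge i$ contributes at least $(c\eta/(2\Gamma L^2))^2$ to the sum in (3.12). There are consequently at most $\kappa_\Gamma a_2^2/c^2$ such indices.

Step 3 bounds the part of $I$ before its first near index, or all of $I$ if there is none. Step 4 bounds the part after that index. This proves (3.14). □

**Proof of Theorem 2.2.** The levels $\eta_j$ do not depend on $w$, and at most $\kappa_\Gamma\log(2+R/(c\tau))$ of them exceed $\tau$. By Theorem 3.1(b), each term in (2.9) has expectation at most $\kappa(1+\Lambda+\Lambda^2)$. This gives (2.7). □

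## 4 Application to progressive decoupling and games

Let $M$ be maximal monotone on $\mathbb R^N$, and let $S$ be a subspace. Write $w=\bar v+\bar u$ with $\bar v\in S$ and $\bar u\in S^\perp$. The parameterized linkage problem of [18] is to
$$\text{find }x\in S\text{ and }y\in S^\perp\text{ with }\ \bar v+y\in M(x+\bar u). \tag{4.1}$$
It is equivalent to $w\in T(x+y)$, where $T$ is Spingarn's partial inverse of $M$, which is maximal monotone [21].

Progressive decoupling uses symmetric positive-definite matrices $J_k$ that leave $S$ invariant. It finds an approximate zero $\hat x^{k+1}$ of
$$M^k(\xi)=M(\xi+\bar u)-\bar v+J_k(\xi-x^k)-y^k$$
and sets $x^{k+1}=P_S\hat x^{k+1}$ and $y^{k+1}=y^k-J_kP_{S^\perp}\hat x^{k+1}$. Put $z^k=x^k+y^k$, and let $D_k$ agree with $J_k$ on $S$ and with $J_k^{-1}$ on $S^\perp$. By [18, Theorem 3.2 and Section 4], this is (1.2) with $c_k=1$, and (2.2) is ensured by the criterion
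$$2\operatorname{dist}_{J_k^{-1}}\big(0,M^k(\hat x^{k+1})\big)\le\varepsilon_k\|z^{k+1}-z^k\|_k. \tag{4.2}$$

**Theorem 4.1** (explicit rates in progressive decoupling)**.** *Let $w$ have the law of $w_0+\sigma g$. Consider runs with $|z^0|\le R$ that satisfy (2.1), (2.3) and (4.2), on those problems (4.1) having a solution with $|x+y|\le R$. The conclusions of Theorem 2.1 hold with $c=c_k=1$ and $a=\kappa\Gamma^4R\sqrt N/(\sigma\delta)$. Moreover,*
$$\mathbb E\,K_\tau(w)\le\kappa_\Gamma\Big(1+\frac{NR^2}{\sigma^2}\Big)\log\Big(2+\frac R\tau\Big).$$

**Proof.** Apply Theorems 2.1 and 2.2 to the partial inverse, using (2.5). □

The Gaussian width can be much smaller than (2.5) indicates. Let $l$ be any continuous convex-concave payoff on the product $Q$ of the unit simplices in $\mathbb R^n$ and $\mathbb R^m$. With $R=\sqrt2$ we have $\Omega=\mathbb R^N$, and $\omega\le\sqrt{2\log n}+\sqrt{2\log m}$. After Gaussian linear terms are added to the payoff, Theorem 2.2 gives
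$$\mathbb E\,K_\tau(w)\le\kappa_\Gamma\Big(1+\frac{\log N}{c^2\sigma^2}\Big)\log\Big(2+\frac1{c\tau}\Big),$$
whatever the payoff may be. As everywhere in this paper, the count is of outer iterations.

## 5 Sharpness of the estimates

Let $m=n$, $\rho>0$ and $\beta\ge0$, and consider
$$\varphi(x,u)=\begin{cases}\rho\sum_{j=1}^n\big|u_j+\beta\sum_{i=1}^nx_i\big|&\text{if }x\in[-\rho,\rho]^n,\\ \infty&\text{otherwise.}\end{cases} \tag{5.1}$$
On $Q=[-\rho,\rho]^N$ the Lagrangian is $\beta(\mathbf 1\cdot x)(\mathbf 1\cdot y)$. With $N_Q$ the normal cone mapping,
$$T(x,y)=\beta\big((\mathbf 1\cdot y)\mathbf 1,\,-(\mathbf 1\cdot x)\mathbf 1\big)+N_Q(x,y).$$
Take $w_0=0$ and $R=\rho\sqrt N$. Then $\Omega=\mathbb R^N$ and $\omega=\sqrt{2/\pi}\,R\sqrt N$. Lower bounds in terms of $\omega$ therefore also apply to the version based on (2.5).

**Theorem 5.1** (matching lower bounds)**.** *Let $n\ge1$ and $\rho,\sigma,c>0$ be arbitrary.*

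(a) *For $\beta=0$ and every $\lambda>0$,*
$$\mathbb P\Big\{\sup_{\eta>0}a_1(w,\eta)>\lambda\Big\}\ge\kappa^{-1}\min\Big\{1,\frac\omega{\sigma\lambda}\Big\}.$$

(b) *For $\beta=\sigma/(8n\rho)$, the following holds with probability at least $10^{-4}$. There is a starting point $z^0\in Q$, depending on $w$, from which the exact method with $D_k=I$ and $c_k=c$ has*
$$|z^k-\bar z|=\frac\rho2\Big(1+\frac1{8\pi\Lambda^2}\Big)^{-k/2}\quad\text{for all }k,$$
*and consequently*
$$K_\tau(w)\ge50\,\Lambda^2\log\frac{\sigma}{8N\tau}-1\quad\text{for all }\tau>0.$$

**Proof.** (a) Here $T=N_Q$. If $\eta=|w_i|>0$, the set $Z_\eta(w)$ contains an edge of $Q$ in the $i$th direction. Hence $\sup_\eta a_1(w,\eta)\ge2\rho/\min_i|w_i|$ almost surely. The $N$ events $|w_i|<2\rho/\lambda$ are independent, and each has probability at least $\kappa^{-1}\min\{1,\rho/(\sigma\lambda)\}$. Since $\omega=\sqrt{2/\pi}\,N\rho$, the claim follows.

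(b) Choose indices $i,j$, signs $\zeta_{i'}$ for $i'\ne i$, and signs $\zeta'_{j'}$ for $j'\ne j$. They determine the two-dimensional face of $Q$ on which $x_{i'}=\rho\zeta_{i'}$ and $y_{j'}=\rho\zeta'_{j'}$. Let $\Sigma$ and $\Sigma'$ be the sums of the two families of signs. Associate with this face the event
$$\begin{aligned}|\bar v_i-\beta\rho\Sigma'|&\le\beta\rho/2,&\qquad \zeta_{i'}(\bar v_{i'}-\beta\rho\Sigma')&>\beta\rho\quad(i'\ne i),\\ |\bar u_j+\beta\rho\Sigma|&\le\beta\rho/2,&\qquad \zeta'_{j'}(\bar u_{j'}+\beta\rho\Sigma)&>\beta\rho\quad(j'\ne j).\end{aligned} \tag{5.2}$$
On this event, the components of the inclusion $w\in T(z)$ that belong to the fixed coordinates hold at every point of the face. The other two hold at the point $\bar z$ of the face with
$$\bar x_i=-\bar u_j/\beta-\rho\Sigma,\qquad \bar y_j=\bar v_i/\beta-\rho\Sigma'.$$
Both numbers lie in $[-\rho/2,\rho/2]$. Thus $\bar z$ is a solution in the relative interior of the face. Solutions are almost surely unique by Theorem 2.1, so the events for different faces overlap only in null sets.

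Start on the face at distance $\rho/2$ from $\bar z$. Identify the free coordinates of $z-\bar z$ with the complex number $\xi=(x_i-\bar x_i)+\mathrm i(y_j-\bar y_j)$. The recursion
$$\xi^{k+1}=\xi^k/(1-\mathrm ic\beta)$$
keeps the points in the face and satisfies $(z^k-z^{k+1})/c\in T(z^{k+1})-w$. It is therefore the exact run. It has
$$|z^k-\bar z|=\frac\rho2(1+c^2\beta^2)^{-k/2},\qquad s_k=\beta|z^{k+1}-\bar z|.$$
Since $(c\beta)^{-2}=8\pi\Lambda^2$ and $\beta\rho/2=\sigma/(8N)$, both displayed conclusions follow.

It remains to estimate the probability. Keep only the faces with $|\Sigma|,|\Sigma'|\le2\sqrt n$. By Chebyshev's inequality there are at least $(\frac34n2^{n-1})^2$ of them. For one such face, put
$$\gamma=\frac1{8n},\qquad t=\gamma\Sigma',\qquad b=2\Phi(t)-1,\qquad\text{so that}\quad |b|\le|t|\le\frac1{4\sqrt n}.$$
The first condition in (5.2) has probability at least $\gamma/3$. The condition on $\bar v_{i'}$ has probability at least $\frac12(1-\zeta_{i'}b-\gamma)$.

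The numbers $\zeta_{i'}b+\gamma$ have absolute value at most $3/8$, sum at most $5/8$, and sum of squares at most $9/64$. Using $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we find that the first row of (5.2) has probability at least $2^{1-n}\gamma/(3\mathrm e)$. The second row is independent of the first and obeys the same bound. The total probability is at least
$$\Big(\frac34\,n\cdot\frac\gamma{3\mathrm e}\Big)^2=\frac1{(32\mathrm e)^2}>10^{-4}.\qquad\square$$

For $\Lambda\ge1$ and $\tau\to0$, Theorems 2.2 and 5.1 thus identify $\Lambda^2\log(1/\tau)$ as the exact order of the expected iteration count, in the worst case over problems and admissible runs.

The residual in Theorem 2.2 cannot be replaced by the distance to the solution. For $\beta=0$ and $z^0=0$, the exact method with $D_k=I$ and $c_k=c$ needs at least $\rho/(2c|w_1|)$ iterations to come within $\rho/2$ of $\bar z$, and this has infinite expectation.
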